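# A short proof of the bias and variance expansions for the skewed kernel quantile estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sayah and Almi stated a fourth-order bias expansion and a two-term variance expansion for a skewed kernel quantile estimator. We give a short proof of a corrected form of their theorem, using one signed kernel and the covariances of uniform order statistics. The quantile function is assumed four times continuously differentiable near the point of estimation. The kernel is an absolutely continuous symmetric density. Either it has compact support and the data have a moment of some positive order, or it satisfies a tail condition and the data have finite variance. Under the original bandwidth conditions $h\to0$, $nh^2\to\infty$, we obtain the variance expansion with a sharper remainder, and the bias expansion with an extra remainder $O(1/n)$. This term is negligible if $nh^4\to\infty$. An example shows that the original statement, which omits it, is false.

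**Keywords:** kernel quantile estimator; skewing; fourth-order kernel; order statistics; bandwidth

**Mathematics Subject Classification:** 62G05, 62G20

## 1. Introduction

Quantiles describe a distribution without reference to a parametric model. Let $X_1,\dots,X_n$ be independent with a common absolutely continuous distribution function $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample. The quantile function and its empirical version are
$$Q(p)=\inf\{x:F(x)\ge p\},\qquad Q_n(p)=X_{(\lceil np\rceil)},\qquad 0<p<1.$$

To smooth $Q_n$, one takes a bandwidth $h=h_n>0$ and a probability density $k$ symmetric about zero. We write
$$K(x)=\int_{-\infty}^xk(t)\,dt,\qquad \mu_j=\int t^jk(t)\,dt,\qquad \psi(k)=2\int tk(t)K(t)\,dt,$$
where integrals without limits are over $\mathbb R$. The kernel quantile estimator, which goes back to Parzen [1], is
$$\tilde Q_n(p)=\frac1h\int_0^1Q_n(x)\,k\Big(\frac{p-x}h\Big)dx.$$
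It was studied by Falk [2] and Yang [3]. Using Falk's work, Sheather and Marron [4] obtained, under regularity conditions, the asymptotic mean squared error
$$\frac{p(1-p)}nQ'(p)^2-\frac hnQ'(p)^2\psi(k)+\frac{h^4}4Q''(p)^2\mu_2^2.$$

Choi and Hall [5] reduced the bias of local linear regression by *skewing*, that is, by combining fits centred on either side of the point of interest. Cheng et al. [6] and Kim et al. [7] carried the method to density estimation. Sayah and Almi [8] applied it to $\tilde Q_n$, and their Theorem 2.1 gives the bias and variance of the resulting estimator.

The only argument for that theorem known to us is the one in [8]. It splits the variance into six variances and covariances, which are expanded separately. It also replaces $EQ_n$ by $Q$, and $Q_n-Q$ by its Bahadur approximation, without estimating either error. The first replacement loses a term of order $1/n$. The second has a mean squared error of order $n^{-3/2}$ (Duttweiler [9]), so the Cauchy–Schwarz inequality would justify it only for $nh^4\to\infty$, whereas the theorem assumes $nh^2\to\infty$.

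Our aim is a short and complete proof of the corrected theorem. We write the estimator with a single fourth-order kernel and linearize it in the uniform order statistics. The error is then $O(1/n)$ in $L^2$, and the variance is one double integral. No Bahadur representation and no earlier theorem on kernel quantile estimators is used.

The ingredients are classical. For densities, the link between skewing and higher-order kernels appears in [7]. The form of the second-order variance term goes back to [2]. Taylor expansion of $Q$ at uniform order statistics is the method of David and Johnson [10] (see also [11]), recently used by Jacobsen and Neumeyer [12] for local polynomial estimators. Moments of central order statistics under a power tail condition were treated by Bickel [13].

Section 2 contains the theorem, its proof and the optimal bandwidth. Section 3 gives three examples showing why the statement in [8] must be amended. Section 4 concludes.

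## 2. Main results

Let $k$ be an absolutely continuous probability density, symmetric about zero. We assume one of the following conditions.

**(H1)** $k$ has compact support, and $E|X_1|^\gamma<\infty$ for some $\gamma>0$.

**(H2)** $\int t^4(k+|k'|)\,dt<\infty$, $\ |t|^5(k(t)+|k'(t)|)\to0$ as $|t|\to\infty$, and $EX_1^2<\infty$.

The first covers the Epanechnikov kernel, even for Cauchy data. The second covers the Gaussian kernel.

Fix $\alpha>0$ and put $\varphi=\big(\frac{1+2\alpha}{2\alpha}\mu_2\big)^{1/2}$. The estimator of [8] is
$$\hat Q_n(p)=\frac{\tilde Q_n(p)+\alpha\big(\bar Q_1(p)+\bar Q_2(p)\big)}{1+2\alpha},\tag{2.1}$$
where
$$\bar Q_1(p)=\tilde Q_n(p+\varphi h)-\varphi h\,\tilde Q_n'(p+\varphi h),\qquad \bar Q_2(p)=\tilde Q_n(p-\varphi h)+\varphi h\,\tilde Q_n'(p-\varphi h).$$

**Theorem 2.1.** *Fix $p\in(0,1)$. Suppose that $Q$ has four continuous derivatives near $p$, that (H1) or (H2) holds, and that $h\to0$ as $n\to\infty$. Then $\hat Q_n(p)$ has finite variance for large $n$, and*
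$$\operatorname{Bias}\hat Q_n(p)=\frac{h^4}{24}Q^{(4)}(p)\,\kappa+o(h^4)+O\Big(\frac1n\Big),\qquad \kappa=\mu_4-\frac{3(1+6\alpha)}{2\alpha}\mu_2^2,\tag{2.2}$$
$$\operatorname{Var}\hat Q_n(p)=\frac{p(1-p)}nQ'(p)^2-\frac hnQ'(p)^2U(\alpha)+O\Big(\frac{h^2}n+\frac1{n^{3/2}}\Big),\tag{2.3}$$
*where, with $g=k-\varphi k'$,*
$$\begin{aligned}(1+2\alpha)^2U(\alpha)={}&\psi(k)+2\alpha^2\Big(\psi(k)+2\varphi^2\int tk(t)k'(t)\,dt\Big)\\
&+4\alpha\int(t-\varphi)g(t)K(t-\varphi)\,dt\\
&+4\alpha\int tk(t)\big(K(t+\varphi)-\varphi k(t+\varphi)\big)dt\\
&+4\alpha^2\int(t-\varphi)g(t)\big(K(t-2\varphi)+\varphi k(t-2\varphi)\big)dt.\end{aligned}\tag{2.4}$$
*In particular, the remainder in (2.3) is $o(h/n)$ if $nh^2\to\infty$, and the whole remainder in (2.2) is $o(h^4)$ if $nh^4\to\infty$.*

The constants are those of [8], where $k(y)$ is sometimes written $\int_{-\infty}^yk'$. The condition $\varphi h<p<1-\varphi h$ imposed there holds for large $n$. The two statements differ in three respects.

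- The variance formula in [8] has remainder $o(h/n)+o(1)$, which absorbs both main terms. For $nh^2\to\infty$, (2.3) proves it without the $o(1)$.
- The bias formula in [8] omits $O(1/n)$. In that form it is false under $nh^2\to\infty$, and the condition $nh^4\to\infty$ is sharp (Example 3.1).
- The statement in [8] uses $k'$ and $\mu_4$ but lists no moment or tail conditions. Some such conditions are necessary (Examples 3.2 and 3.3), although we do not claim that those on $k$ in (H2) are the weakest possible.

We quote two standard facts.

**(F1)** [11] The order statistic $\xi_{(i)}$ of $n$ independent uniform variables on $(0,1)$ has the $\mathrm{Beta}(i,n+1-i)$ law, and for $i\le j$,
$$E\xi_{(i)}=\frac i{n+1},\qquad\operatorname{Cov}(\xi_{(i)},\xi_{(j)})=\frac{i(n+1-j)}{(n+1)^2(n+2)}.$$

**(F2)** [14] Two square-integrable, coordinatewise nondecreasing functions of independent variables have nonnegative covariance. In particular, $\operatorname{Cov}(X_{(i)},X_{(j)})\ge0$ if $EX_1^2<\infty$. This is needed only under (H2).

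*Proof of Theorem 2.1.*

**Step 1. One kernel.** Put
$$a(t)=g(t+\varphi),\qquad b(t)=a(-t),\qquad L=\frac{k+\alpha a+\alpha b}{1+2\alpha}.$$
Then (2.1) reads
$$\hat Q_n(p)=\frac1h\int_0^1Q_n(x)\,L\Big(\frac{p-x}h\Big)dx.\tag{2.5}$$
Integration by parts gives $\int t^ja(t)\,dt=\int\big((t-\varphi)^j+j\varphi(t-\varphi)^{j-1}\big)k(t)\,dt$. For $j=0,1,2,4$ this equals
$$1,\qquad0,\qquad\mu_2-\varphi^2,\qquad\mu_4-6\varphi^2\mu_2-3\varphi^4.$$
Since $L$ is even and $2\alpha\varphi^2=(1+2\alpha)\mu_2$, it follows that
$$\int L=1,\qquad\int t^jL=0\quad(j=1,2,3),\qquad\int t^4L=\mu_4-6\mu_2^2-3\varphi^2\mu_2=\kappa.\tag{2.6}$$

Choose $\delta>0$ such that $Q$ is $C^4$ on $[p-2\delta,p+2\delta]\subset(0,1)$. Write $J=[p-\delta,p+\delta]$, $D=[-\delta/h,\delta/h]$ and $x_t=p-ht$. Restricting moments to $D$ is harmless, because for $0\le j\le4$,
$$\int_{D^c}|ht|^j|L(t)|\,dt\le\delta^{j-4}h^4\int_{D^c}t^4|L(t)|\,dt=o(h^4).\tag{2.7}$$

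**Step 2. Linearization.** We may take $X_i=Q(\xi_i)$ with independent uniform $\xi_i$. Then $Q_n(x)=Q(V(x))$, where $V(x)=\xi_{(\lceil nx\rceil)}$. By (F1), uniformly in $x$ and $y$,
$$EV(x)=x+O(1/n),\qquad n\operatorname{Cov}(V(x),V(y))=\min(x,y)-xy+O(1/n).\tag{2.8}$$
Let $r(x,u)=Q(u)-Q(x)-Q'(x)(u-x)$. We claim that
$$\sup_{x\in J}E\,r(x,V(x))^2=O(n^{-2}).\tag{2.9}$$

As $Q$ is monotone, $\min(u,1-u)\,|Q(u)|^\gamma\le E|X_1|^\gamma$, where $\gamma=2$ under (H2). Fix an integer $m\ge2/\gamma$. Then, for some constant $C$,
$$r(x,u)^2\le C\,\frac{(u-x)^4}{u^m(1-u)^m}\qquad(x\in J,\ 0<u<1).$$
This follows from Taylor's formula if $|u-x|\le\delta$, and from the bound on $Q$ otherwise.

The variable $V(x)$ is $\mathrm{Beta}(i,j)$ with $i=\lceil nx\rceil$ and $j=n+1-i$. For large $n$, its density divided by $u^m(1-u)^m$ equals the $\mathrm{Beta}(i-m,j-m)$ density $\beta$ times
$$\frac{n(n-1)\cdots(n-2m+1)}{\prod_{l=1}^m(i-l)(j-l)}.$$
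This factor is bounded uniformly in $x\in J$, since $i/n$ and $j/n$ stay away from zero. It therefore suffices to show that $E(W-x)^4=O(n^{-2})$ when $W$ has density $\beta$.

With $N=n+1-2m$, the mean of $W$ is $\nu=(i-m)/N=x+O(1/n)$. Since $(u(1-u)\beta(u))'=N(\nu-u)\beta(u)$, integration by parts gives
$$N\,E(W-\nu)^4=3E\big[W(1-W)(W-\nu)^2\big]\le\operatorname{Var}W\le1/N.$$
This proves (2.9).

**Step 3. Decomposition.** Split (2.5) as $\hat Q_n(p)=S+Z+R+T$, where $T$ is the contribution of $x\notin J$ and
$$S=\int_DQ(x_t)L(t)\,dt,\qquad Z=\int_DQ'(x_t)\big(V(x_t)-x_t\big)L(t)\,dt,\qquad R=\int_Dr(x_t,V(x_t))L(t)\,dt.$$
By (2.9) and Minkowski's inequality, $ER^2=O(n^{-2})$.

Under (H1), $T=0$ for large $n$. Under (H2), $T=\sum v_iX_{(i)}$ with $|v_i|\le\varepsilon/n$, where $\varepsilon=h^{-1}\sup_{D^c}|L|=o(h^4)$. Hence $|ET|\le\varepsilon E|X_1|$ and, by (F2),
$$\operatorname{Var}T\le\frac{\varepsilon^2}{n^2}\sum_{i,j}\operatorname{Cov}(X_{(i)},X_{(j)})=\frac{\varepsilon^2}{n^2}\operatorname{Var}\sum_iX_i=\frac{\varepsilon^2}n\operatorname{Var}X_1.$$
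In both cases,
$$E(R+T)=O(1/n)+o(h^4),\qquad\operatorname{Var}(R+T)=O(n^{-2}+h^8/n).\tag{2.10}$$

**Step 4. The bias.** For $t\in D$,
$$Q(x_t)=\sum_{j=0}^4\frac{Q^{(j)}(p)}{j!}(-ht)^j+(ht)^4\eta(ht),$$
where $\eta$ is bounded on $[-\delta,\delta]$ and tends to $0$ at $0$. By (2.6), (2.7) and dominated convergence,
$$S=Q(p)+\frac{h^4}{24}Q^{(4)}(p)\,\kappa+o(h^4).$$
Also $EZ=O(1/n)$ by (2.8). Together with (2.10), this gives (2.2).

**Step 5. The variance.** By (2.8),
$$n\operatorname{Var}Z=\iint_{D^2}Q'(x_s)Q'(x_t)\big(\min(x_s,x_t)-x_sx_t\big)L(s)L(t)\,ds\,dt+O(1/n).$$
Here $\min(x_s,x_t)-x_sx_t=p(1-p)-h\max(s,t)+hp(s+t)-h^2st$. Expanding $Q'$ at $p$, we see that the factor multiplying $L(s)L(t)$ is, uniformly on $D^2$,
$$Q'(p)^2\big(p(1-p)-h\max(s,t)\big)+ch(s+t)+O\big(h^2(s^2+t^2)\big),$$
with a constant $c$. By (2.7) we may integrate the explicit terms over $\mathbb R^2$ at a cost of $o(h^4)$. The term in $s+t$ then vanishes by (2.6). With the bilinear notation
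$$[f_1,f_2]=\iint_{s<t}t\,f_1(t)f_2(s)\,ds\,dt,$$
we have $\iint\max(s,t)L(s)L(t)\,ds\,dt=2[L,L]$, and so
$$n\operatorname{Var}Z=Q'(p)^2\big(p(1-p)-2h[L,L]\big)+O(h^2+1/n).$$
In particular $\operatorname{Var}Z=O(1/n)$. Since $S$ is not random, (2.10) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\hat Q_n(p)=\operatorname{Var}Z+O(n^{-3/2}+h^4/n).$$
This is (2.3) with $2[L,L]$ in place of $U(\alpha)$.

**Step 6. The constant.** Reflecting both arguments changes $[f_1,f_2]$ by $-\int tf_1\cdot\int f_2$, which is zero for $f_1\in\{k,a,b\}$. Reflection fixes $k$ and exchanges $a$ and $b$. Hence
$$2(1+2\alpha)^2[L,L]=2[k,k]+4\alpha^2[a,a]+4\alpha[a,k]+4\alpha[k,a]+4\alpha^2[a,b].$$
These are the five terms of (2.4), in order. For all but the second, this is the definition of the bracket, after the shift $t\mapsto t-\varphi$ when the first argument is $a$. For the second, put $G=K-\varphi k$. Then $\int gG=\frac12$ and $\int t(kK)'=-\int kK=-\frac12$, so
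$$2[a,a]=2\int(t-\varphi)gG=\psi(k)-2\varphi\int t(kK)'+2\varphi^2\int tkk'-\varphi=\psi(k)+2\varphi^2\int tkk'.$$
Thus $2[L,L]=U(\alpha)$. $\square$

The correction to the bias does not affect the mean squared error or the optimal bandwidth found in [8].

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, if $nh^2\to\infty$, then*
$$E\big(\hat Q_n(p)-Q(p)\big)^2=\frac{p(1-p)}nQ'(p)^2-\frac hnQ'(p)^2U(\alpha)+\frac{h^8}{576}\big(\kappa Q^{(4)}(p)\big)^2+o\Big(h^8+\frac hn\Big).$$
*If $Q'(p)^2U(\alpha)>0$ and $\kappa Q^{(4)}(p)\ne0$, the sum of the three explicit terms is minimized at*
$$h^*=\left(\frac{72\,Q'(p)^2U(\alpha)}{n\big(\kappa Q^{(4)}(p)\big)^2}\right)^{1/7},$$
*where it equals $n^{-1}Q'(p)^2\big(p(1-p)-\frac78h^*U(\alpha)\big)$.*

*Proof.* Add the square of (2.2) to (2.3). The term $O(1/n)$ contributes $O(h^4/n+n^{-2})=o(h/n)$. Differentiating the explicit terms in $h$ gives the rest. $\square$

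## 3. Examples

These examples justify the amendments to the statement. They are not used in the proof.

**Example 3.1 (The term $O(1/n)$).** Let $Q(x)=x$, let $k$ have compact support, and suppose that $h\to0$ and $nh^2\to\infty$. For large $n$ we have $S=p$ and $R=T=0$. With $\sigma(y)=\lceil y\rceil-y-\frac12$, (F1) and (2.6) give
$$(n+1)\operatorname{Bias}\hat Q_n(p)=\frac12-p+\int\sigma(np-nht)L(t)\,dt.$$
The function $\sigma$ is bounded and periodic with mean zero. If $L$ is replaced by the indicator of a bounded interval, the integral is therefore $O(1/(nh))$. Step functions are dense in $L^1$, so the integral tends to zero for $L$ too. Hence
$$n\operatorname{Bias}\hat Q_n(p)\to\tfrac12-p.$$
Since $Q^{(4)}=0$, the formula in [8] asserts that the bias is $o(h^4)$. For $p\ne\frac12$ this holds if and only if $nh^4\to\infty$. It fails, for instance, for $h=n^{-1/3}$.

**Example 3.2 (Heavy tails).** Write $\hat Q_n(p)=\sum w_iX_{(i)}$, with $n$ so large that some weight is nonzero, and suppose that its variance is finite. Let $j$ be the last index with $w_j\ne0$, put $Y=\min(X_j,\dots,X_n)$, and choose $M$ with $P(|X_1|\le M)>0$. If $|X_1|,\dots,|X_{j-1}|\le M<Y$, then
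$$|\hat Q_n(p)|\ge|w_j|\,Y-M\sum_i|w_i|.$$
By independence, $E(Y^+)^2<\infty$. As $P(Y>y)=P(X_1>y)^{n-j+1}$, we get $P(X_1>y)=O(y^{-2/n})$, and also $E(X_1^+)^2<\infty$ if $j=n$. The lower tail is treated in the same way.

Thus the moment condition in (H1) is necessary for the variance to exist, and so is the one in (H2) whenever $w_1w_n\ne0$. The latter holds for the Gaussian kernel and large $n$, because then $L(t)<0$ for large $|t|$.

**Example 3.3 (The tail of the kernel).** Take $Q(x)=-x^{-1/3}$ and let $k(t)$ be proportional to
$$\sum_{j\in\mathbb Z}2^{-|j|}\big(1-(t-3j)^2\big)_+^{1/4}.$$
All of (H2) holds except the pointwise decay of $k'$.

Fix $j\ge0$ and put $\tau=3j+1+\varphi$. As $t\uparrow\tau$, the function $k'(t-\varphi)$ is asymptotic to a negative multiple of $(\tau-t)^{-3/4}$. The function $k'(t+\varphi)$ is either bounded there or has the same singularity with a coefficient of smaller modulus. So, for the fixed bandwidth $h=p/\tau$, the weight in (2.5) is at most $-cx^{-3/4}$ on some interval $(0,x_0)$, with $c>0$.

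Now $Q_n<0$ and $Q_n(x)\to Q(x)$ almost surely. Since $\int_0^{x_0}x^{-13/12}dx=\infty$, Fatou's lemma shows that the expected contribution of $(0,x_0)$ tends to $+\infty$. The remaining contribution has bounded mean, because $|Q_n(x)|\le(nx_0)^{-1}\sum|X_i|$ for $x\ge x_0$. Letting $j$ grow slowly enough with $n$, we obtain bandwidths with $h\to0$ and $nh^4\to\infty$ for which the bias tends to infinity.

## 4. Conclusions

The skewed estimator is a kernel quantile estimator with a single signed kernel $L$, and its two constants are
$$\kappa=\int t^4L(t)\,dt,\qquad U(\alpha)=\iint\max(s,t)L(s)L(t)\,ds\,dt.$$
One linearization in the uniform order statistics yields both expansions. When $Q$ is $C^4$ near $p$ and (H1) or (H2) holds, the variance and mean squared error formulas of Sayah and Almi are valid throughout their range $h\to0$, $nh^2\to\infty$. Their bias formula needs the extra remainder $O(1/n)$, which can be dropped when $nh^4\to\infty$, and in particular at the optimal order $h\asymp n^{-1/7}$.
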